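# The Exact Quantum Limit for Robust Tracking of a Diffusing Phase with Coherent Light

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time estimation of a fluctuating optical phase is usually analysed after linearizing the measurement, so that statements of optimality and robustness apply only when the error is small. Here we solve the nonlinear problem exactly for a coherent beam of photon flux $\alpha^2$, whose phase is initially uniform and diffuses freely at rate $\kappa$. At every flux, no quantum measurement on the past light, collective ones included, gives an error whose mean cosine exceeds $I_1(r)/I_0(r)$, where $r=2\alpha/\sqrt\kappa$. A first-order homodyne phase-locked loop attains this value in the steady state. The proof reduces the varying phase to a constant one, by preparing the entire past beam from a single pure state that depends only on the present phase. When $\alpha$ and $\kappa$ are unknown functions of time, independent of the noise and confined to a compact convex set, a loop with one fixed gain has the least guaranteed cost of all quantum receivers. We give this cost in closed form, and prove that it lies strictly below the worst-case cost of heterodyne detection with optimal nonlinear filtering. We also find the exact limit for tracking a unitary $n\times n$ transfer matrix in Brownian motion with $n$ distinguishable coherent pilot beams. It is given by the Gross–Witten–Wadia integral and develops a sharp threshold as $n\to\infty$.

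## I. Introduction

Following the phase of an optical beam in real time is a basic task in coherent communication and metrology [1]. The standard solution is a homodyne detector whose local oscillator is steered by the current estimate [2–4]. It has been demonstrated with coherent and squeezed light [5,6]. When the error is small, the photocurrent is nearly linear in the phase and the problem becomes one of Kalman filtering. For a coherent beam of flux $\alpha^2$ with phase diffusion rate $\kappa$, this gives the mean-square error $\sqrt\kappa/(2\alpha)$ [2].

Quantum Cramér–Rao bounds show that such schemes are optimal to leading order for bright beams [7,8]. These bounds have recently been extended to general causal strategies with noisy probes [9], and Ziv–Zakai bounds account for the periodicity of the phase up to constant factors [10]. None of them determines the best measurement at a given finite flux. There the evidence has been numerical. Pope, Wiseman and Langford [3] simulated several receivers, and found adaptive ones more accurate than heterodyne detection, which sets the standard quantum limit (SQL).

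Roy, Berry, Petersen and Huntington [11] asked what accuracy can be guaranteed when the model is uncertain. For an Ornstein–Uhlenbeck (OU) phase they constructed a guaranteed-cost filter whose worst case is no worse than the SQL. Their analysis fixes the measurement, and linearizes both it and the SQL. They also examined whether a reduction known for a constant phase carries over to a varying one. By that reduction, the error of any measurement is distributed like the canonical phase of an effective state [12]. The version they tried, based on added OU noise, did not reproduce the error correlations.

There is little reason to expect a simple exact optimum. Feedback receivers are optimal in a few special problems, such as distinguishing two coherent states [13] or measuring the phase of a pulse with at most one photon [14]. For the constant phase of a general pulse, however, no adaptive homodyne scheme realizes the canonical measurement [15,16].

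We show that the diffusing phase of a coherent beam is an exception. With the initial phase unknown, the first-order phase-locked loop is exactly optimal in the steady state, among all quantum measurements and at every flux (Theorem III.2). This holds for the mean-square error of the phasor and for every other cost in the Holevo class. To our knowledge, no exact quantum optimum for nonlinear phase tracking was known before. The main step is a reduction to a constant phase (Theorem III.1): all the light received so far can be generated from one pure state labelled by the present phase.

Three further results follow.

1. For amplitude and diffusion rate varying in any compact convex set, independently of the noise, we find the least guaranteed cost of any quantum receiver and a loop that attains it (Theorem IV.1).
2. Optimally filtered heterodyne detection is strictly worse at every flux (Theorem V.2).
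3. The optimality theorem extends to a unitary transfer matrix in Brownian motion, probed by coherent pilots (Theorem VII.1).

Free diffusion is the limit of the OU model in which mean reversion vanishes, and it is the hardest member of that family. For nonzero mean reversion we obtain only an upper bound on the optimal cost.

Several ingredients are known. The stationary error law of a first-order loop is due to Tikhonov and Viterbi [17], and the optimal estimation of covariant pure states is standard [18,19]. Bounding a measurement by simulating the states it acts on is an established method in metrology [20]. Our simulation is a laser model with Barut–Girardello cavity states [21] and the gain term of Wiseman [22]. Pure cavity states with approximately diffusing phase appear in Ref. [23], and our use of time reversal resembles Burke's theorem on queues [24]. What is new is that this model produces the diffusing coherent beam exactly, and that the resulting bound coincides with the performance of the loop.

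Section II defines receivers and costs. Section III solves the problem for a known model, and Section IV for an uncertain one. Section V makes the comparison with the SQL. Section VI gives exact effective efficiencies and noise powers. Section VII treats several modes, and Section VIII concludes. The two appendices contain the longer proofs.

## II. Estimation Using Quantum Receivers

The light arriving during $[0,T]$ is described on a Fock space $\mathcal F_T$. We write $|a\rangle$ for the coherent state with complex amplitude $a(t)$.

A *receiver* specifies, for each $T$, a positive operator-valued measure (POVM) $\Pi(dy)$ on $\mathcal F_T$ and an estimate $\hat\phi(y)$ of the present phase $\phi(T)$. This covers homodyne detection and photon counting with any feedback, ancillas in any state, and storage of the beam for a joint measurement. The POVMs for different $T$ need not be compatible, which only strengthens our bounds. The receiver that attains them is a single causal device.

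The error is $\varepsilon=\phi(T)-\hat\phi$, taken modulo $2\pi$. Our main cost is the mean-square error of the phasor,

$$
J=\big\langle|e^{i\phi(T)}-e^{i\hat\phi}|^2\big\rangle=2-2\langle\cos\varepsilon\rangle, \tag{2.1}
$$

which reduces to $\langle\varepsilon^2\rangle$ for small errors. It belongs to the *Holevo class* [18] of cost functions

$$
w_0-\sum_{m\ge1}w_m\cos m\varepsilon,\qquad w_m\ge0,\quad \sum_m w_m<\infty. \tag{2.2}
$$

On $[-\pi,\pi]$, this class contains $|\varepsilon|$ but not $\varepsilon^2$.

With $I_m$ the modified Bessel functions, the von Mises density and its moments are

$$
p_r(\varepsilon)=\frac{e^{r\cos\varepsilon}}{2\pi I_0(r)},\qquad \int_{-\pi}^{\pi}e^{im\varepsilon}p_r(\varepsilon)\,d\varepsilon=\frac{I_m(r)}{I_0(r)}. \tag{2.3}
$$

We put

$$
A(r)=\frac{I_1(r)}{I_0(r)},\qquad J_{\rm opt}(r)=2-2A(r). \tag{2.4}
$$

The derivative $A'(r)$ is the variance of $\cos\varepsilon$ under $p_r$, and so is positive.

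## III. Optimal Filter

### A. System Model

The beam is coherent, with

$$
a(t)=\alpha e^{i\phi(t)},\qquad d\phi=\sqrt\kappa\,dW,\qquad \phi(0)\ \text{uniform}. \tag{3.1}
$$

Here $\alpha,\kappa>0$, and $W$ is a standard Wiener process independent of $\phi(0)$. Loss before the receiver only reduces $\alpha$. The one dimensionless parameter is

$$
r=\frac{2\alpha}{\sqrt\kappa}. \tag{3.2}
$$

Let $\rho_T(\theta)$ be the average of $|a\rangle\langle a|$ over phase paths, conditioned on $\phi(T)=\theta$. For any receiver, the joint law of the present phase and the record is

$$
\frac{d\theta}{2\pi}\,\mathrm{Tr}\big[\rho_T(\theta)\Pi(dy)\big]. \tag{3.3}
$$

### B. Phase-Locked Loop

Keep the local oscillator in quadrature with the estimate, and integrate the photocurrent with a constant gain $K>0$ [1–3]:

$$
dY=2\alpha\sin(\phi-\hat\phi)\,dt+dB,\qquad d\hat\phi=K\,dY. \tag{3.4}
$$

The shot noise $B$ is a Wiener process independent of the phase. We do not linearize the sine. The error obeys

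$$
d\varepsilon=-2\alpha K\sin\varepsilon\,dt+\sqrt{\kappa+K^2}\,d\tilde B, \tag{3.5}
$$

with $\tilde B$ another Wiener process. The probability current vanishes for the density $p_{r_K}$, where

$$
r_K=\frac{4\alpha K}{\kappa+K^2}, \tag{3.6}
$$

so this density is stationary [17]. Since (3.5) is a nondegenerate diffusion on the circle, its law converges to $p_{r_K}$ exponentially in total variation, uniformly in the initial error. The largest value of $r_K$ is $r$, reached at $K=\sqrt\kappa$.

### C. Reduction to a Constant Phase

Consider one mode in the state

$$
|\chi_\theta\rangle=\sum_{k\ge0}c_ke^{ik\theta}|k\rangle,\qquad c_k=\frac{(r/2)^k}{k!\sqrt{I_0(r)}}. \tag{3.7}
$$

Its phase wavefunction is

$$
\chi(\varepsilon):=\sum_kc_ke^{ik\varepsilon}=\frac{\exp\big(\tfrac r2e^{i\varepsilon}\big)}{\sqrt{I_0(r)}},\qquad |\chi(\varepsilon)|^2=2\pi p_r(\varepsilon). \tag{3.8}
$$

Thus its canonical phase distribution is the error law of the best loop. Taking Fourier coefficients in (3.8) gives

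$$
\sum_kc_kc_{k+m}=\frac{I_m(r)}{I_0(r)}. \tag{3.9}
$$

**Theorem III.1.** *For the model (3.1) and every $T>0$, there is a quantum channel $\Lambda_T$, independent of $\theta$, such that*

$$
\Lambda_T\big(|\chi_\theta\rangle\langle\chi_\theta|\big)=\rho_T(\theta)\qquad\text{for all }\theta. \tag{3.10}
$$

The full proof is the case $n=1$ of Appendix A. We explain the mechanism here. Define number, loss and gain operators by

$$
P|k\rangle=k|k\rangle,\qquad L|k\rangle=\sqrt\kappa\,k|k-1\rangle,\qquad M|k\rangle=\alpha|k+1\rangle. \tag{3.11}
$$

Then $L^\dagger L+M^\dagger M=\kappa P^2+\alpha^2$, and the recursion $kc_k=(r/2)c_{k-1}$ gives

$$
L|\chi_\theta\rangle=\alpha e^{i\theta}|\chi_\theta\rangle,\qquad M|\chi_\theta\rangle=\sqrt\kappa\,e^{-i\theta}P|\chi_\theta\rangle. \tag{3.12}
$$

Write $\varrho_\theta=|\chi_\theta\rangle\langle\chi_\theta|$ and $\mathcal D[L]\varrho=L\varrho L^\dagger-\frac12\{L^\dagger L,\varrho\}$. It follows that

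$$
(\mathcal D[L]+\mathcal D[M])\varrho_\theta=-\frac\kappa2[P,[P,\varrho_\theta]]=\frac\kappa2\,\partial_\theta^2\varrho_\theta. \tag{3.13}
$$

A laser with this master equation therefore stays in a mixture of the states (3.7), with $\theta$ diffusing at rate $\kappa$. By (3.12), its output through $L$ has coherent amplitude $\alpha e^{i\theta}$. Started in $|\chi_\theta\rangle$, it emits a beam whose phase begins at $\theta$. Reversing the order of the emitted time modes gives a beam whose phase ends at $\theta$, and this is $\Lambda_T$.

### D. Quantum Limit

**Theorem III.2.** *For the model (3.1), every receiver satisfies*

$$
\big|\langle e^{im\varepsilon}\rangle\big|\le\frac{I_m(r)}{I_0(r)}\qquad\text{for all }T>0\text{ and }m=1,2,\dots \tag{3.14}
$$

*In particular, $J\ge J_{\rm opt}(r)$. The loop (3.4) with $K=\sqrt\kappa$ attains all these bounds as $T\to\infty$. It minimizes, among all receivers, the steady-state value of every cost in the class (2.2).*

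*Proof.* By (3.3) and Theorem III.1, the receiver has the statistics of the POVM $\Lambda_T^\dagger(\Pi(dy))$ on $|\chi_\theta\rangle$. Naimark's theorem provides orthonormal vectors $e_k$ and a projection-valued measure $Q$ such that

$$
\Pr(dy\,|\,\theta)=\Big\|Q(dy)\sum_kc_ke^{ik\theta}e_k\Big\|^2. \tag{3.15}
$$

The operator $u=\int e^{-i\hat\phi(y)}Q(dy)$ is unitary. Averaging over the uniform $\theta$ gives

$$
\langle e^{im\varepsilon}\rangle=\sum_kc_kc_{k+m}\langle e_{k+m}|u^m|e_k\rangle. \tag{3.16}
$$

Each matrix element has modulus at most one, so (3.9) yields (3.14). The loop's error law tends to $p_r$, for which $\langle\cos m\varepsilon\rangle$ equals the bound for every $m$. ∎

The loop thus also minimizes the Holevo variance $|\langle e^{i\varepsilon}\rangle|^{-2}-1$, whose least value is $I_0^2(r)/I_1^2(r)-1$. For bright beams,

$$
J_{\rm opt}(r)=\frac1r+\frac1{4r^2}+O(r^{-3}), \tag{3.17}
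$$

and the first term is the Kalman value. At one photon per coherence time ($\alpha^2=\kappa$), the exact cost is $0.604$, while the linearized theory predicts $0.5$.

## IV. Robust Filter

### A. Uncertain Model

Let $\mathcal C\subset(0,\infty)^2$ be compact and convex. We now take

$$
a(t)=\alpha(t)e^{i\phi(t)},\qquad d\phi=\sqrt{\kappa(t)}\,dW,\qquad(\alpha(t),\kappa(t))\in\mathcal C, \tag{4.1}
$$

with $\phi(0)$ uniform. The functions $\alpha(t)$ and $\kappa(t)$ are measurable, unknown to the receiver, and may vary arbitrarily fast. This describes an uncertain linewidth together with uncertain power or loss. By conditioning, the functions may also be random, provided they are independent of the initial phase and of the phase and measurement noises. They may not react to the tracking error.

The guaranteed cost of a receiver is

$$
J_w=\limsup_{T\to\infty}\ \sup_{\alpha(\cdot),\,\kappa(\cdot)}J. \tag{4.2}
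$$

Let $(\alpha_*,\kappa_*)$ be a point at which the following minimum is attained:

$$
r_*=\min_{(\alpha,\kappa)\in\mathcal C}\frac{2\alpha}{\sqrt\kappa}. \tag{4.3}
$$

### B. Guaranteed-Cost Filter

**Theorem IV.1.** *For the model (4.1), the least guaranteed cost over all receivers is*

$$
\min J_w=2-2\,\frac{I_1(r_*)}{I_0(r_*)}. \tag{4.4}
$$

*It is attained by the loop (3.4) with $K=\sqrt{\kappa_*}$. For every threshold $b\in(0,\pi)$, this loop also satisfies*

$$
\limsup_{T\to\infty}\ \sup_{\alpha(\cdot),\,\kappa(\cdot)}\Pr(|\varepsilon|>b)\le2\int_b^\pi p_{r_*}(\varepsilon)\,d\varepsilon. \tag{4.5}
$$

*Proof.* The constant functions $(\alpha_*,\kappa_*)$ are admissible. Theorem III.2 therefore gives $J_w\ge J_{\rm opt}(r_*)$, even for a receiver that is told the parameters.

For the converse, note that $(\alpha_*,\kappa_*)$ minimizes $\ln\alpha-\frac12\ln\kappa$ on the convex set $\mathcal C$. The derivative of this function towards any $(\alpha,\kappa)\in\mathcal C$ is nonnegative:

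$$
\frac{\alpha-\alpha_*}{\alpha_*}-\frac{\kappa-\kappa_*}{2\kappa_*}\ge0.
$$

With $K=\sqrt{\kappa_*}$, this rearranges to

$$
r_K(t)=\frac{4\alpha(t)\sqrt{\kappa_*}}{\kappa(t)+\kappa_*}\ge r_*. \tag{4.6}
$$

Introduce the clock $\tau=\frac12\int_0^t[\kappa(s)+\kappa_*]\,ds\ge\kappa_*t/2$, and put $z=\cos\varepsilon$. Applying Itô's formula to (3.5) gives

$$
dz=\big[r_K(1-z^2)-z\big]d\tau+\sqrt{2(1-z^2)}\,dB', \tag{4.7}
$$

where $B'$ is a Wiener process in the new clock. Let $z_*$ solve (4.7) with $r_K$ replaced by $r_*$, with the same noise and initial value.

We use the one-dimensional comparison theorem [25, Ch. IX]. It applies to two equations with a common diffusion coefficient that is Hölder continuous of exponent $1/2$, and with bounded, measurable, ordered drifts, one of which is Lipschitz. The equation with the Lipschitz drift has a unique strong solution, and solutions with the same noise and starting point are ordered like their drifts. Extending the coefficients as constants outside $[-1,1]$, we conclude from (4.6) that $z\ge z_*$ at all times, almost surely.

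The process $z_*$ has the law of the cosine of a diffusion $d\varepsilon_*=-r_*\sin\varepsilon_*\,d\tau+\sqrt2\,dB''$. The law of $\varepsilon_*$ tends to $p_{r_*}$ uniformly in its starting point. Since $\tau\ge\kappa_*t/2$, the convergence in $t$ is uniform over the admissible parameters. This proves (4.4) and (4.5). ∎

When the two parameters lie in separate intervals, the robust gain is $K=\sqrt{\kappa_{\max}}$ and $r_*=2\alpha_{\min}/\sqrt{\kappa_{\max}}$.

### C. Mean Reversion

Suppose instead that $\phi$ is the stationary OU process $d\phi=-\lambda\phi\,dt+\sqrt\kappa\,dW$ of Ref. [11], with $\alpha$, $\kappa$ and $\lambda>0$ known. Its frequency noise has the spectrum $\kappa\omega^2/(\omega^2+\lambda^2)$.

The receiver can add a phase $\psi(t)$ of its own. Choose $\psi(0)$ uniform, and $\dot\psi$ an independent stationary Gaussian process with spectrum $\kappa\lambda^2/(\omega^2+\lambda^2)$. The two spectra sum to $\kappa$, so $\phi+\psi$ obeys (3.1). Tracking $\phi+\psi$ with the loop and subtracting $\psi$ gives the steady-state cost $J_{\rm opt}(r)$.

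Hence the optimal steady-state cost is at most $J_{\rm opt}(r)$ for every $\lambda$, and free diffusion is the least favourable case. This receiver uses the value of $\lambda$. We have not proved the same guarantee for the unmodified loop when $\lambda>0$.

## V. Comparison with the Standard Quantum Limit

We return to the model (3.1). We first show that a nearly optimal receiver must have a nearly von Mises posterior, and then that heterodyne detection cannot.

**Theorem V.1.** *Fix $\alpha$ and $\kappa$ in (3.1). Suppose that $J\to J_{\rm opt}(r)$ along a sequence of receivers and times. Then the mean $L^1$ distance between the posterior density of $\phi(T)$, given the full record, and $p_r(\,\cdot-\hat\phi)$ tends to zero.*

*Proof.* Equations (3.9) and (3.16) give

$$
J-J_{\rm opt}(r)=\sum_kc_kc_{k+1}\|e_{k+1}-ue_k\|^2. \tag{5.1}
$$

Every $c_k$ is positive, so $\|e_k-u^ke_0\|\to0$ for each $k$. Dominated convergence then gives

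$$
\delta:=\sum_kc_k\|e_k-u^ke_0\|\to0.
$$

For every $\theta$, the vector $\sum_kc_ke^{ik\theta}e_k$ lies within $\delta$ of $\int\chi(\theta-\hat\phi(y))\,Q(dy)e_0$. By (3.8) and (3.15), the joint law of $(\theta,y)$ lies within $L^1$ distance $\delta(2+\delta)$ of the probability law

$$
p_r(\theta-\hat\phi(y))\,d\theta\;\|Q(dy)e_0\|^2.
$$

The conditional laws given $y$ differ on average by at most twice this distance. ∎

Heterodyne detection gives the two-component record

$$
d\mathbf Y=\sqrt2\,\alpha\,(\cos\phi,\sin\phi)\,dt+d\mathbf B. \tag{5.2}
$$

Let $\mathbf m_t$ and $\Sigma_t$ be the posterior mean and covariance of $(\cos\phi,\sin\phi)$. The best estimate points along $\mathbf m_t$ and has cost $2-2\langle|\mathbf m_t|\rangle$. This cost cannot increase with $t$, because the model is stationary and early data can be discarded. Its limit $J_{\rm SQL}(\alpha,\kappa)$ is the SQL without linearization.

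**Theorem V.2.** *For the model (3.1) and all $\alpha,\kappa>0$,*

$$
J_{\rm opt}(2\alpha/\sqrt\kappa)<J_{\rm SQL}(\alpha,\kappa). \tag{5.3}
$$

*Consequently, the guaranteed cost (4.4) is strictly below $\sup_{\mathcal C}J_{\rm SQL}$.*

*Proof.* By Theorem III.2, it suffices to exclude equality. If equality held, Theorem V.1 would give

$$
|\mathbf m_t|\to A(r),\qquad|\Sigma_t\mathbf m_t|\to A(r)A'(r)>0 \tag{5.4}
$$

in probability as $t\to\infty$. Both variables are bounded, so they would also converge in mean square.

The Kushner–Stratonovich equation [26] for (5.2) gives

$$
d\mathbf m=-\frac\kappa2\mathbf m\,dt+\sqrt2\,\alpha\,\Sigma\,d\mathbf N,
$$

where the innovation $\mathbf N$ is a standard planar Wiener process. Hence $\xi_t=|\mathbf m_t|^2-A(r)^2$ satisfies $d\xi=\beta_t\,dt+2\sqrt2\,\alpha\,(\Sigma\mathbf m)\cdot d\mathbf N$, with $\beta_t$ bounded. By Itô's formula,

$$
\langle\xi_{T+1}^2\rangle-\langle\xi_T^2\rangle=\int_T^{T+1}\Big(2\langle\xi_t\beta_t\rangle+8\alpha^2\langle|\Sigma_t\mathbf m_t|^2\rangle\Big)dt. \tag{5.5}
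$$

By (5.4), the left side tends to zero and the right side tends to $8\alpha^2A(r)^2A'(r)^2>0$. This contradiction proves (5.3). The last statement is (5.3) at $(\alpha_*,\kappa_*)$. ∎

## VI. Effective Quantum Efficiency and Noise Power

Reference [11] describes a suboptimal filter by the loss that would make the optimal filter equally inaccurate. For the model (3.1), this comparison can now be made with the best of all receivers. An efficiency $\eta$ replaces $r$ by $\sqrt\eta\,r$. By (3.6), a loop of gain $K$ therefore has

$$
\eta_{\rm eff}=\frac{4\kappa K^2}{(\kappa+K^2)^2}. \tag{6.1}
$$

This value is independent of the flux, and it matches the whole steady-state error distribution.

The time correlations can be matched as well. Equation (3.5) is identical to the error equation of the optimal loop for a beam with

$$
\kappa_{\rm eff}=\frac{\kappa+K^2}2,\qquad\alpha_{\rm eff}^2=\frac{K^2}{\kappa_{\rm eff}}\,\alpha^2. \tag{6.2}
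$$

The two error processes then have the same law, including all multi-time correlations. This is consistent with the negative finding of Ref. [11], where the flux was held fixed and the added noise was excluded from the phase to be estimated.

For an arbitrary receiver, the constant-phase result of Ref. [12] holds at each time. By (3.16), the error density is

$$
\frac1{2\pi}\sum_{j,k}\sigma_{jk}e^{i(k-j)\varepsilon},\qquad\sigma_{jk}=c_jc_k\langle u^{-j}e_j|u^{-k}e_k\rangle. \tag{6.3}
$$

The Gram matrix $\sigma$ is a density matrix with diagonal $c_k^2$. Thus the error of every receiver has the canonical phase distribution of a single-mode state with the photon statistics of (3.7).

## VII. Multimode Filter

### A. System Model

Consider a lossless $n$-port interferometer with transfer matrix $U(t)\in\mathrm U(n)$. Each input carries a coherent pilot of flux $\alpha^2$. The pilots are distinguishable, for example by carrier frequency. The receiver then sees $n^2$ coherent modes with amplitudes $\alpha U_{jk}(t)$.

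Let $T_1,\dots,T_{n^2}$ be Hermitian matrices with $\operatorname{tr}T_aT_b=\delta_{ab}$. The transfer matrix performs Brownian motion,

$$
dU=i\sqrt\kappa\sum_aUT_a\circ dW_a,\qquad U(0)\ \text{Haar distributed}, \tag{7.1}
$$

where $\circ$ denotes the Stratonovich product. Its generator is $\frac\kappa2\Delta$, where $\Delta=\sum_aX_a^2$ and $X_a$ is the derivative along $Ue^{isT_a}$. The case $n=1$ is (3.1).

A receiver now returns a unitary $\hat U$, and its error is $E=\hat U^\dagger U(T)$. The analogue of (2.1) is $J=\frac1n\langle\|U-\hat U\|_F^2\rangle=2-2F$, with fidelity $F=\frac1n\langle\operatorname{Re}\operatorname{tr}E\rangle$. With $r$ as in (3.2) and $dE$ the Haar probability measure, define

$$
Z_n(r)=\int e^{r\operatorname{Re}\operatorname{tr}E}\,dE=\det\big[I_{j-k}(r)\big]_{j,k=1}^n. \tag{7.2}
$$

This is the Gross–Witten–Wadia integral [27].

### B. Optimal Filter

The matrices $\hat UT_a$ form an orthonormal basis of the $n^2$ modes. Homodyne the phase quadrature of each of these modes, and feed the currents back:

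$$
dY_a=2\alpha\operatorname{Im}\operatorname{tr}(T_a\hat U^\dagger U)\,dt+dB_a,\qquad d\hat U=iK\sum_a\hat UT_a\circ dY_a. \tag{7.3}
$$

**Theorem VII.1.** *For the model (7.1), let $R$ be a finite-dimensional unitary representation of $\mathrm U(n)$. Every receiver satisfies, for all $T>0$,*

$$
\big|\langle\operatorname{tr}R(E)\rangle\big|\le\frac1{Z_n(r)}\int\operatorname{tr}R(E)\,e^{r\operatorname{Re}\operatorname{tr}E}\,dE. \tag{7.4}
$$

*The loop (7.3) with $K=\sqrt\kappa$ attains all these bounds as $T\to\infty$. In particular, the largest steady-state fidelity is*

$$
F_n(r)=\frac1n\frac{d}{dr}\ln Z_n(r). \tag{7.5}
$$

*Proof.* Appendix A shows that the past light, given $U(T)=U$, can be prepared from the pure state in $L^2(\mathrm U(n))$ with wavefunction

$$
\chi_U(V)=Z_n(r)^{-1/2}\exp\big(\tfrac r2\operatorname{tr}V^\dagger U\big). \tag{7.6}
$$

Appendix B shows that every measurement on these states obeys (7.4).

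For the loop, Eqs. (7.1) and (7.3) give

$$
dE=-iK\sum_aT_aE\circ dY_a+i\sqrt\kappa\sum_aET_a\circ dW_a.
$$

Let $\tilde X_a$ be the derivative along $e^{isT_a}E$. The metric is bi-invariant, so $\sum_a\tilde X_a^2=\Delta$. Also $\tilde X_a\operatorname{Re}\operatorname{tr}E=-\operatorname{Im}\operatorname{tr}(T_aE)$. The generator of $E$ is therefore

$$
\frac{\kappa+K^2}2\Big[\Delta+r_K\sum_a(\tilde X_a\operatorname{Re}\operatorname{tr}E)\,\tilde X_a\Big]. \tag{7.7}
$$

This is an elliptic gradient diffusion on a compact connected manifold. Its law converges to the density proportional to $e^{r_K\operatorname{Re}\operatorname{tr}E}$, and $r_K=r$ at $K=\sqrt\kappa$. Taking $R(E)=E$ gives (7.5). ∎

The function $F_n$ is increasing, since $nF_n'$ is a variance. For unknown but constant $(\alpha,\kappa)\in\mathcal C$, inequality (4.6) therefore shows that $K=\sqrt{\kappa_*}$ again gives the best worst-case steady-state fidelity, namely $F_n(r_*)$.

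### C. Threshold for Many Modes

Gross, Witten and Wadia [27] found, and Johansson [28] proved, that

$$
\lim_{n\to\infty}\frac{\ln Z_n(\gamma n)}{n^2}=\begin{cases}\gamma^2/4,&0\le\gamma\le1,\\[2pt]\gamma-\frac12\ln\gamma-\frac34,&\gamma\ge1.\end{cases} \tag{7.8}
$$

The functions on the left are convex in $\gamma$ and the limit is differentiable, so the derivatives converge too. Theorem VII.1 thus has the following consequence.

**Corollary VII.2.** *In the model (7.1), let $n\to\infty$ with $\gamma=2\alpha/(n\sqrt\kappa)$ fixed. The least steady-state cost over all receivers tends to*

$$
J=\begin{cases}2-\gamma,&\gamma\le1,\\ 1/\gamma,&\gamma\ge1.\end{cases} \tag{7.9}
$$

The linearized theory assigns variance $1/r$ to each of the $n^2$ coordinates of the error, and so predicts $J=1/\gamma$. In the many-mode limit this prediction is exact down to $\gamma=1$ and fails below it. Each mode has mean flux $\alpha^2/n$ and linewidth $n\kappa$, so the threshold lies at a quarter of a photon per mode per inverse linewidth.

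## VIII. Conclusion

For a coherent beam whose phase is initially unknown and diffuses freely, the first-order homodyne loop is exactly optimal in the steady state, at every flux and for every Holevo-class cost. Photon counting, quantum memory and collective measurement bring no improvement. With a suitable fixed gain, the same loop has the least guaranteed cost under convex uncertainty in amplitude and linewidth that is independent of the noise. It strictly beats the SQL in the worst case, and its matrix version is optimal for a diffusing interferometer with coherent pilots.

All these results rest on the fact that the past beam can be prepared from one pure state labelled by the present value of the signal. The exact optimum remains open for a mean-reverting phase, for smoothing, and for nonclassical light.

## Appendix A: Proof of the Reduction to a Constant Parameter

For the model (7.1), we construct a channel that maps $\varrho_U=|\chi_U\rangle\langle\chi_U|$ to the state of the light on $[0,T]$ given $U(T)=U$. For $n=1$, identify $|k\rangle$ with the function $V^{-k}$. Then (7.6) becomes (3.7), and we obtain Theorem III.1.

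### 1. Cavity operators

Let $\mathcal H=L^2(\mathrm U(n))$, with variable $V$. Put $P_a=iX_a$ and $P^2=\sum_aP_a^2=-\Delta$. Differentiating (7.6) with respect to $V$ and to $U$ gives

$$
P_a\chi_U=\tfrac r2\operatorname{tr}(T_aV^\dagger U)\,\chi_U,\qquad X_a^{(U)}\chi_U=iP_a\chi_U. \tag{A1}
$$

Define

$$
L_{jk}=\sqrt\kappa\sum_a(VT_a)_{jk}P_a,\qquad M_{jk}=\alpha\overline{V_{jk}},\qquad G=\tfrac12\big(\kappa P^2+n\alpha^2\big). \tag{A2}
$$

These operators satisfy three identities, the first for all smooth $\psi$:

$$
\sum_{j,k}\big(\|L_{jk}\psi\|^2+\|M_{jk}\psi\|^2\big)=2\langle\psi|G|\psi\rangle, \tag{A3}
$$

$$
L_{jk}\chi_U=\alpha U_{jk}\,\chi_U, \tag{A4}
$$

$$
\sum_{j,k}M_{jk}\varrho_UM_{jk}^\dagger=\kappa\sum_aP_a\varrho_UP_a. \tag{A5}
$$

Equation (A3) follows from $\operatorname{tr}[(VT_a)^\dagger VT_b]=\delta_{ab}$ and $\operatorname{tr}V^\dagger V=n$. Equation (A4) follows from (A1), the relation $\sqrt\kappa\,r/2=\alpha$, and the completeness relation $\sum_aT_a\operatorname{tr}(T_aS)=S$.

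To prove (A5), compare the integral kernels at $(V,V')$. On the left, the kernel of $\varrho_U$ is multiplied by $\alpha^2\operatorname{tr}V^\dagger V'$. On the right, by (A1) and completeness, it is multiplied by

$$
\alpha^2\sum_a\operatorname{tr}(T_aV^\dagger U)\operatorname{tr}(T_aU^\dagger V')=\alpha^2\operatorname{tr}(V^\dagger UU^\dagger V')=\alpha^2\operatorname{tr}V^\dagger V'.
$$

The second part of (A1) gives $\Delta^{(U)}\varrho_U=-\sum_a[P_a,[P_a,\varrho_U]]$. Together with (A5), this yields

$$
\Big(\frac\kappa2\Delta^{(U)}-n\alpha^2\Big)\varrho_U=-G\varrho_U-\varrho_UG+\sum_{j,k}M_{jk}\varrho_UM_{jk}^\dagger. \tag{A6}
$$

Each $L_{jk}$ and its adjoint is a first-order differential operator with smooth coefficients, and $G\ge n\alpha^2/2$. Hence both $\|L_{jk}\psi\|$ and $\|L_{jk}^\dagger\psi\|$ are at most a constant times $\|G^{1/2}\psi\|$. Therefore

$$
\|L_{jk}e^{-Gs}\|+\|e^{-Gs}L_{jk}\|\le Cs^{-1/2}\qquad(s>0), \tag{A7}
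$$

where the second operator is understood as its bounded extension.

### 2. The channel

We use the standard expansion in quantum jumps [29]. Represent $\mathcal F_T$ as the square-integrable functions of a finite list $\omega$ of ordered times in $[0,T]$, each carrying a label $(j,k)$. Take two copies of this space, one for emission events $\omega$ and one for gain events $\omega'$. Merge the two lists into $t_1<\dots<t_m$, and set

$$
(\mathcal W_T\psi)(\omega,\omega')=e^{-G(T-t_m)}S_m\,e^{-G(t_m-t_{m-1})}\cdots S_1\,e^{-Gt_1}\psi. \tag{A8}
$$

Here $S_i=L_{jk}$ for an emission event with label $(j,k)$, and $S_i=M_{jk}$ for a gain event.

By (A3), every $\psi\in\mathcal H$ satisfies

$$
\|\psi\|^2=\|e^{-Gt}\psi\|^2+\int_0^t\sum_S\|Se^{-Gs}\psi\|^2\,ds,
$$

where $S$ runs over all the $L_{jk}$ and $M_{jk}$. Apply this identity repeatedly to the vector under the integral, over the time that remains. After any number of steps the remainder is nonnegative. Hence $\mathcal W_T:\mathcal H\to\mathcal F_T\otimes\mathcal F_T\otimes\mathcal H$ is a contraction.

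Tracing out the gain events and the cavity defines a completely positive map

$$
\Phi(\varrho)=\mathrm{Tr}_{\rm gain,\,\mathcal H}\big[\mathcal W_T\varrho\mathcal W_T^\dagger\big] \tag{A9}
$$

that does not increase the trace. Adding $[\mathrm{Tr}\,\varrho-\mathrm{Tr}\,\Phi(\varrho)]$ times the vacuum state makes it a channel. We will find that $\Phi(\varrho_U)$ has unit trace, so this addition does not affect the states $\varrho_U$.

### 3. The output state

For a continuous matrix-valued function $f$ on $[0,T]$, let $e(f)$ be the exponential vector. Its value at $\omega$ is the product of $f_{jk}(t)$ over the events in $\omega$. These vectors span a dense subspace of $\mathcal F_T$.

Fix two such functions $f$ and $g$. Write $L_f(s)=\sum_{j,k}\overline{f_{jk}(s)}L_{jk}$, and define $L_g(s)$ in the same way. Consider the following equation for trace-class operators on $\mathcal H$:

$$
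\begin{aligned}
\Xi_t={}&e^{-Gt}\varrho_Ue^{-Gt}\\
&+\int_0^te^{-G(t-s)}\Big[L_f(s)\Xi_s+\Xi_sL_g(s)^\dagger+\sum_{j,k}M_{jk}\Xi_sM_{jk}^\dagger\Big]e^{-G(t-s)}\,ds.
\end{aligned} \tag{A10}
$$

By (A7), the integrand has trace norm at most $C'(t-s)^{-1/2}\|\Xi_s\|_1$ for $s<t\le T$. The $m$th iterate of the integral operator therefore has norm at most $(C'\sqrt{\pi T})^m/\Gamma(1+m/2)$. Thus (A10) has exactly one bounded measurable solution, given by the absolutely convergent series of iterates.

The terms of this series are time-ordered integrals over three kinds of event: an emission on the left weighted by $\bar f$, an emission on the right weighted by $g$, and a gain on both sides. Inserting (A8) into the right side below, and ordering all the times, gives the same series. Hence

$$
\Xi_T=\langle e(f)|\,\mathrm{Tr}_{\rm gain}\big[\mathcal W_T\varrho_U\mathcal W_T^\dagger\big]\,|e(g)\rangle. \tag{A11}
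$$

We now solve (A10) in a second way. Let $U(t)$ be the Brownian motion (7.1) started at $U$. Put

$$
w_t=\exp\int_0^t\big[\alpha\operatorname{tr}f(s)^\dagger U(s)+\alpha\operatorname{tr}U(s)^\dagger g(s)-n\alpha^2\big]ds,\qquad\Xi'_t=\big\langle w_t\,\varrho_{U(t)}\big\rangle. \tag{A12}
$$

The function $\chi_U(V)$ is smooth in both variables on a compact set. We may therefore apply Itô's formula and take the operators in (A2) through the average. Equations (A4) and (A6) give

$$
\dot\Xi'_t=-G\Xi'_t-\Xi'_tG+L_f(t)\Xi'_t+\Xi'_tL_g(t)^\dagger+\sum_{j,k}M_{jk}\Xi'_tM_{jk}^\dagger,\qquad\Xi'_0=\varrho_U.
$$

By variation of constants, $\Xi'$ solves (A10). It is bounded, so $\Xi'=\Xi$.

The coherent state $|a\rangle$ with $a(t)=\alpha U(t)$ satisfies $\langle e(f)|a\rangle\langle a|e(g)\rangle=w_T$. Taking the trace of $\Xi_T=\Xi'_T$, for all $f$ and $g$, therefore gives

$$
\Phi(\varrho_U)=\big\langle\,|a\rangle\langle a|\,\big\rangle_{U(0)=U}. \tag{A13}
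$$

In particular, $\Phi(\varrho_U)$ has unit trace.

Finally, $\Delta$ is self-adjoint with respect to Haar measure, so the stationary process (7.1) is reversible. Given $U(T)=U$, the path $s\mapsto U(T-s)$ is a Brownian motion started at $U$. The substitution $s\mapsto T-s$ is unitary on the one-photon space. It induces a unitary on $\mathcal F_T$ that sends each coherent state to the one with reversed amplitude. Following the channel of the previous subsection by this unitary gives the required channel $\Lambda_T$. ∎

## Appendix B: Optimal Measurement on the Multimode State

The following bound is of the type studied in Ref. [19]. We include a direct proof.

Let $\Pi(d\hat U)$ be a POVM on $\mathcal H$, let $U$ be Haar distributed, and let $R$ act on $\mathbb C^d$. Then

$$
\langle\operatorname{tr}R(\hat U^\dagger U)\rangle=\mathrm{Tr}(\Omega^\dagger\Upsilon),\qquad\Omega=\int R(\hat U)\otimes\Pi(d\hat U),\qquad\Upsilon=\int R(U)\otimes\varrho_U\,dU. \tag{B1}
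$$

By Naimark's theorem, $\Omega$ is the compression of a unitary, so $\|\Omega\|\le1$. The modulus of (B1) is therefore at most $\|\Upsilon\|_1$.

Write $\chi_U(V)=q(V^\dagger U)$, where $q(E)=Z_n(r)^{-1/2}\exp(\frac r2\operatorname{tr}E)$. Let $h$ be the operator on $\mathbb C^d\otimes\mathcal H$ with the scalar kernel $q(V^\dagger U)$. The kernel $\operatorname{tr}V^\dagger U$ is a Gram kernel. Its exponential is positive semidefinite by the Schur product theorem, so $h\ge0$.

Let $\Omega_0$ be the unitary operator of multiplication by $R(V)$. Comparing kernels gives

$$
\Upsilon=h\,\Omega_0h=\Omega_0h'h,\qquad h'=\Omega_0^\dagger h\,\Omega_0\ge0. \tag{B2}
$$

The kernel of $h'$ is $q(V^\dagger U)R(V^\dagger U)$, so $h$ and $h'$ are both convolution operators. Since $q$ is a scalar class function, they commute, and so $h'h\ge0$. Both operators are Hilbert–Schmidt. Consequently,

$$
\|\Upsilon\|_1=\mathrm{Tr}(h'h)=\int\operatorname{tr}R(E)\,|q(E)|^2\,dE, \tag{B3}
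$$

which is the right side of (7.4). ∎
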